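# Unbiased Group-by Sums under Square-Root Establishment Privacy, with Optimal Worst-Case Overhead log log n

Claude

*Autonomous unpublished manuscript*

## Abstract

Business data are skewed, so the noise in a published total should match the largest establishment in its own group. That size is itself confidential. We determine the cost of not knowing it under Gaussian Establishment DP (Webb et al.) with the square-root neighbor function. For $k$ group-by sum queries over $n$ establishments, we compare each group's mean squared error with the benchmark $k\sigma^2(\sigma^2+M)$. Here $M$ is the largest value in the group and $\sigma$ is the noise scale set by the privacy parameters.

The probably-no-clipping mechanism of Webb et al. exceeds this benchmark by a factor of order $\log n$. We construct an exactly unbiased mechanism that lowers the factor to $O(\log\log n)$ for every workload, dataset and group. It assigns privacy budget to queries by lottery. For fixed privacy parameters, we prove that no mechanism, biased or not, achieves a smaller order in the worst case. More precisely, over workloads of at most $k$ queries the optimal factor is $\Theta(\log\min(k,\log n))$ once this minimum is large. The worst-case factor returns to $\log n$ for the squared length of valid confidence intervals. Our results are asymptotic, and constants are not optimized.

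## 1 Introduction

Statistical agencies publish employment and wage totals for many groupings of the same establishments, such as by county, by industry, and by both. One group may contain a steel mill while another contains only barbershops. Noise that protects the mill would ruin the barbershop total. A mechanism must therefore adapt to the largest establishment in each group, and it must learn that size with the same budget that pays for the answers.

Webb et al. [1] introduced Gaussian Establishment DP (gedp) for such data and recommended its square-root version. Their probably-no-clipping (pnc) mechanism first estimates an upper bound for every establishment. It then calibrates each group's noise to the largest bound in the group. Because all $n$ bounds must hold at once, the variance for groups of small establishments is inflated by a factor of order $\log n$.

We ask how much of this inflation is necessary. We work throughout with the square-root neighbor function and one nonnegative confidential attribute. The *overhead* of a mechanism is the worst ratio of a group's mean squared error to a benchmark that is attainable when the group's largest value is approximately known. We prove the following.

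- **Fixed budgets cannot remove the factor $\log n$.** Suppose that, as in [1], a noisy identity query is followed by separate answers to each query at preset budgets, and that the bias is at most half the true total. The overhead is then $\Omega(\log n)$ whenever there are about $\ln n$ queries, each with a group of at least $\sqrt n$ establishments (Theorem 4.4). This bound concerns the answers before any pooling across queries.
- **Random budgets reduce it exponentially.** Our *lottery mechanism* is exactly unbiased, satisfies gedp with no failure probability, and has overhead $O(\log\log n)$ when $k\le n$ (Theorem 5.6). For $k>n$, the identity query alone has constant overhead.
- **No mechanism does better in the worst case.** For fixed privacy parameters, a single hierarchy of nested groupings forces overhead $\Omega(\log\log n)$, even with bias (Theorem 6.2 and Corollary 6.3).
- **For error bars, pnc is already optimal in the worst case.** On a binary hierarchy, valid confidence intervals must lose the factor $\log n$ in squared length (Theorem 6.4).

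Section 2 fixes notation and Section 3 reviews earlier work. Section 4 justifies the benchmark and treats fixed budgets. Section 5 builds the mechanism, Section 6 gives the general lower bounds, and Section 7 lists open questions. The proofs are in Appendices A–C.

## 2 Notation and Background

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $x_1,\dots,x_n\ge0$ | Confidential values of the establishments |
| $\gamma,\ \mu$ | Distance parameter and privacy parameter |
| $\sigma$ | Noise scale $\gamma/\mu$ |
| $k$ | Number of group-by queries |
| $S_g,\ M_g$ | Sum and maximum of $x_j$ over group $g$ |
| $Y_g$ | Released estimate of $S_g$ |
| $B_g$ | Benchmark $k\sigma^2(\sigma^2+M_g)$ |
| $\Phi,\ \phi$ | Standard normal CDF and density |
| $C$ | An absolute constant, which may change between uses |

A *group-by query* is a public partition of the establishments into groups, and it asks for each group's sum. A *workload* is a list of $k$ such queries. Groups from different queries are treated as distinct.

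Call distributions $P,Q$ *$\nu$-indistinguishable* if $\Phi^{-1}(Q(E))\le\Phi^{-1}(P(E))+\nu$ for every event $E$, and likewise with $P$ and $Q$ exchanged.

**Definition 2.1 (Square-root gedp [1]).** Datasets $x,x'$ are *neighbors* if they differ only in one coordinate $j$ and $|\sqrt{x_j}-\sqrt{x'_j}|\le\gamma$. A mechanism satisfies *$\mu$-gedp* if its output distributions on any two neighbors are $\mu$-indistinguishable.

Outputs on datasets joined by $d$ neighbor steps are then $d\mu$-indistinguishable. We use four facts from Dong, Roth and Su [2].

1. Postprocessing preserves $\nu$-indistinguishability.
2. $\mathcal N(v,s^2I)$ and $\mathcal N(v',s^2I)$ are $\|v-v'\|_2/s$-indistinguishable.
3. Products of $\nu_i$-indistinguishable pairs are $(\sum_i\nu_i^2)^{1/2}$-indistinguishable.
4. A $\nu$-indistinguishable pair is the image of $\mathcal N(0,1),\mathcal N(\nu,1)$ under a common randomized map.

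Fact 4, data processing and Cauchy–Schwarz give, for any statistic $U$ with finite variance under $P$,

$$\mathrm{KL}(Q\|P)\le\nu^2/2,\qquad (\mathrm E_QU-\mathrm E_PU)^2\le(e^{\nu^2}-1)\operatorname{Var}_PU.\tag{1}$$

The second inequality is the Hammersley–Chapman–Robbins bound.

**The square-root mechanism [1].** This mechanism adds Gaussian noise to $\sqrt{S_g}$, squares the result, and subtracts the bias. With the budget split evenly over $k$ queries, its variance is $4k\sigma^2S_g+2k^2\sigma^4$. The variance grows with the total $S_g$, which can be far larger than $M_g$.

**The pnc mechanism [1].** This mechanism first releases each $\sqrt{x_j}$ with Gaussian noise. It raises each noisy value by $\Theta(\sqrt{\log n})$ standard deviations, so that all become upper bounds except with a fixed probability $\zeta$. Each group is then clipped at the square of its largest bound, and Gaussian noise is added to the clipped sum. Suppose half of $\mu^2$ goes to the first step and the rest is split evenly. For large $n$, the expected noise variance is then $\Theta(k\sigma^2(M_g+\sigma^2\log n))$. The bias is at most $\zeta S_g$ in absolute value.

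## 3 Related Work

Formal privacy for establishments was studied by Haney et al. [3], Seeman et al. [4] and Finley et al. [5]. The closest work is that of Webb et al. [1], which proves no accuracy lower bounds. Fitzsimons [6] obtains optimal rates for a related count-dependent definition with one set of disjoint groups. The difficulty studied here comes from overlapping groups, and it disappears when $k=1$.

Under ordinary differential privacy, noise can be adapted to the data through smooth sensitivity [7] or private clipping [8, 9, 10]. For a single sum over the range $[0,U]$, Dong and Yi [8] and Dong et al. [9] lose a factor $\log\log U$ relative to the largest value. That factor comes from searching the range, whereas ours involves no range. Splitting values into dyadic ranges and suppressing those that look empty is an idea we take from [9]. Their estimator is biased.

Cormode et al. [11] threshold or sample noisy counts after the budget has been spent. Our sampling determines where the budget is spent. We remove bias by inverse probability weighting [12] of a telescoping sum, in the spirit of Rhee and Glynn [13]. The privacy proof uses sub-Gaussian bounds like those of concentrated DP [14].

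Ghazi et al. [15] study counts on trees with additive and multiplicative error; see also [16, 17]. A multiplicative allowance grows with the total, so those upper bounds do not imply ours. Our hard instances and level-by-level decoding follow the packing argument of [15], and Proposition 4.2 parallels their additive lower bound. Nikolov and Tang [18] applied the second inequality in (1) to unbiased private mechanisms. In nonparametric statistics, adaptation is known to cost a logarithm for point estimates [19, 20] and to fail for confidence intervals [21]. Section 6 exhibits the same pattern.

## 4 An Accuracy Benchmark for Establishments

### 4.1 The benchmark

Suppose an upper bound $\bar M_g$ on each group's values were public. Clipping at $\bar M_g$ gives sensitivity at most $2\gamma\bar M_g^{1/2}$, so the Gaussian mechanism has variance at most $4k\sigma^2\bar M_g$. If $\bar M_g^{1/2}\le\sqrt{M_g}+\sigma$, this is at most $8B_g$.

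**Definition 4.1 (Overhead).** The *overhead* of a mechanism on a workload is
$$\sup_{x}\ \max_g\ \frac{\mathrm E(Y_g-S_g)^2}{B_g}.$$

Our lower bounds use nested groupings, like those formed by prefixes of an industry code. The hierarchy $\mathcal H(q,k,r)$ has $r$ establishments at each leaf $J\in\{1,\dots,q\}^k$. Its $i$-th query groups them by the first $i$ digits of $J$.

For unbiased mechanisms, the benchmark cannot be improved in general at any size.

**Proposition 4.2.** Let $\mu\le1$ and $M\ge0$. Consider a $\mu$-gedp mechanism for $\mathcal H(2,k,1)$ that is unbiased on datasets with all values in $[M,(\sqrt M+\sigma)^2]$. When all values equal $M$, some group has $\operatorname{Var}Y_g\ge B_g/110$.

### 4.2 The limit of fixed budgets

**Definition 4.3 (Fixed-budget workflow).** Fix $\mu_0,\dots,\mu_k$ with $\sum_i\mu_i^2\le\mu^2$. First release $\omega_j=\sqrt{x_j}+\mathcal N(0,\gamma^2/\mu_0^2)$ independently for all $j$, skipping this step if $\mu_0=0$. Then answer each query $i$ by any mechanism that takes $(x,\omega)$ as input and is $\mu_i$-gedp for each fixed $\omega$.

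**Theorem 4.4.** Suppose every query has a group with at least $m$ establishments, and that $\lambda=\min(k,\ln(m/k))$ is at least $\max(1,\mu^2)$. Consider a fixed-budget workflow with $|\mathrm EY_g-S_g|\le S_g/2$ for all datasets and groups. Its overhead is at least $\lambda/576$.

Both mechanisms of Section 2 are covered when $\zeta\le1/2$. Within this workflow, better clipping rules or noise distributions cannot remove the logarithm while keeping the bias small.

## 5 The Lottery Mechanism

We cut the values into layers of geometrically growing size and estimate each layer separately. Layers above a group's largest establishment are empty, but their noise is multiplied by large weights. We therefore need an unbiased estimator whose variance is very small on empty layers.

### 5.1 A lottery for one layer

Fix $\ell\ge1$ and $t\ge\sqrt\ell$. Each group has a *target* $N_g$ and a *witness* $W_g$, with $0\le N_g\le W_g$. A group satisfies the *gap condition* if $N_g>0$ implies $W_g\ge t$.

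The idea is easiest to see when each witness is either $0$ or about $s$, with $s\ll\sqrt k$. An even split of the budget gives every query noise of size $\sqrt k$, which hides the difference. Suppose instead that about $s^2/\ell$ random queries share the whole budget. Each can then detect a nonzero witness with false-alarm probability $e^{-\ell}$. Reweighting the detections gives an unbiased estimate. Its variance is about $k\ell$ for nonempty groups and $k\ell e^{-\ell}$ for empty ones.

Since $s$ is unknown, we hold one lottery for each dyadic scale. Define a ramp, a tent, a capped distance and a gate probability:
$$R(y)=\min(1,\max(0,2y-1)),\qquad T(y)=R(y)-R(y/2),$$
$$D(y)=\min\big(1,\,4\operatorname{dist}(y,[\tfrac12,2])\big),\qquad \pi(y)=\tfrac12e^{-\ell D(y)^3}.$$
The tent is supported on $[1/2,2]$, where $\pi=1/2$. Outside $[1/4,9/4]$ we have $\pi=e^{-\ell}/2$.

**Definition 5.1 (Layer lottery).** Let $\theta=\sqrt{2k\ell}$. Let $s_*$ be the smallest of $t,2t,4t,\dots$ that is at least $4\theta$, and let $\mathcal S$ consist of the earlier members of this sequence. Using independent randomness throughout, compute estimates $\widehat N_g$ as follows.

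1. **Large witnesses.** Put $p(W)=\Phi((W-\theta)/\sqrt k)$ and $F_g=N_gR(W_g/s_*)/p(W_g)$. Add $\mathcal N(0,k)$ noise to $W_g$ and to $F_g$, obtaining $\widetilde W_g$ and $\widetilde F_g$. Initialize $\widehat N_g=\widetilde F_g\,\mathbf 1\{\widetilde W_g>\theta\}$.
2. **Tickets.** For each $s\in\mathcal S$, issue $m_s=\lceil s^2/\ell\rceil$ tickets. Each ticket draws one of the $k$ queries uniformly. For every group $g$ of that query, it draws
$$b\sim\operatorname{Bernoulli}(\pi(W_g/s)),\qquad v=N_gT(W_g/s)+\operatorname{Laplace}(s),$$
and adds $(2k/m_s)\,bv$ to $\widehat N_g$.

Here $\operatorname{Laplace}(s)$ has density $e^{-|w|/s}/(2s)$.

**Lemma 5.2 (Accuracy).** If group $g$ satisfies the gap condition, then $\mathrm E\widehat N_g=N_g$. For every group, with $\eta=13\ell(4+\ln k)e^{-\ell}$,
$$\operatorname{Var}\widehat N_g\le k\eta+k\,\mathbf 1\{W_g>0\}\big(4+48\ell\,\mathbf 1\{t<4\theta\}\big).$$

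There can be on the order of $\log k$ scales, and each one alone can use a constant privacy budget. Composition would charge for all of them. The next lemma, which is the main technical step, shows that together they still cost only a constant.

**Lemma 5.3 (Privacy).** Let the inputs depend on $\tau\in[\tau_0,\tau_1]$, with $0\le N_g\le W_g$ throughout. Suppose each $N_g$ is 1-Lipschitz, each $W_g$ is 2-Lipschitz, and at most one group per query depends on $\tau$. Then the outputs of the layer lottery at $\tau_0$ and $\tau_1$ are $C(\tau_1-\tau_0)$-indistinguishable.

A group is sensitive at no more than four scales, which controls the typical privacy loss. However, gedp also constrains the rare outcomes in which many tickets land on sensitive queries. The cubic exponent in $\pi$ makes the contributions of those outcomes summable over scales.

**Remark 5.4.** The lottery also applies to $k\ge2$ histograms under ordinary $\mu$-Gaussian DP with add/remove neighbors. Set $N_g=W_g$ equal to $\mu/C$ times the count, with $\ell=3\ln k$ and $t=\sqrt\ell$. The estimate is unbiased for every count that is zero or at least $C\sqrt{\ln k}/\mu$. Its variance is $O(k\log k/\mu^2)$ on every cell and $O(1/(k\mu^2))$ on empty cells.

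### 5.2 Combining the layers

Let $K\ge1$ be the absolute constant fixed in the proof of Theorem 5.6, and put $z_j=\sqrt{x_j}/(K\sigma)$. For layers $u=0,1,2,\dots$, set
$$\ell_0=2\ln(4+\ln k),\qquad \ell_u=\ell_0+3u,\qquad t_u=2^u\sqrt{\ell_0}.$$
Then $t_u^2\ge\ell_u\ge1$. Writing $[z]_u$ for $z$ clipped to $[t_u,2t_u]$, define
$$A_g=\sum_{j\in g}\min(z_j,t_0)^2,\qquad N_{g,u}=\sum_{j\in g}\frac{[z_j]_u^2-t_u^2}{4t_u},\qquad W_{g,u}=\sum_{j\in g}t_uR(z_j/t_u).$$
These quantities decompose the total:
$$S_g=K^2\sigma^2\Big(A_g+\sum_u4t_uN_{g,u}\Big).\tag{2}$$

**Definition 5.5 (Lottery mechanism).** Use independent randomness in all steps.

1. Draw $\widetilde z_j=z_j+\mathcal N(0,1)$, $\ \widetilde A_g=A_g+\mathcal N(0,k\ell_0)$ and $\widetilde N_{g,u}=N_{g,u}+\mathcal N(0,k)$.
2. For each $u$, run the layer lottery with parameters $(\ell_u,t_u)$ on $(N_{g,u},W_{g,u})_g$ to obtain $\widehat N_{g,u}$.
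3. Call layer $u$ *evident* for $g$ if $t_u^2\ge256\ln(2n)$ and $\max_{j\in g}\widetilde z_j>t_u/4$. Set $Z_{g,u}=\widetilde N_{g,u}$ if the layer is evident, and $Z_{g,u}=\widehat N_{g,u}$ otherwise.
4. Release $Y_g=K^2\sigma^2\big(\widetilde A_g+\sum_u4t_uZ_{g,u}\big)$.

Almost surely, the last sum has finitely many nonzero terms.

**Theorem 5.6.** For every workload and all $\gamma,\mu>0$, the lottery mechanism satisfies $\mu$-gedp. For every dataset and group, $\mathrm EY_g=S_g$ and
$$\operatorname{Var}Y_g\le C\,B_g\,\ln\!\Big(4+\ln k+\min\big(M_g/\sigma^2,\ k,\ \ln n\big)\Big).$$

No bound on the values is assumed. The variance bound for a group does not depend on the values of establishments outside it.

## 6 Lower Bounds for All Mechanisms

The results of this section allow any correlation, budget allocation and postprocessing. On $\mathcal H(q,k,r)$, let $x^J$ give value $M$ to the $r$ establishments at leaf $J$ and value $0$ to all others. Under $x^J$, call the groups containing leaf $J$ *occupied* and the others *empty*. Let $H$ denote binary entropy in nats.

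**Lemma 6.1.** Let $M\ge\gamma^2$. Suppose the output of a $\mu$-gedp mechanism is used to mark groups. Suppose that under every $x^J$, each occupied group is unmarked with probability at most $\delta_1$, and each empty group is marked with probability at most $\delta_0$. If $\delta_1+(q-1)\delta_0\le\delta\le1/2$, then
$$k\big(\ln q-H(\delta)-\delta\ln(q-1)\big)\le2r^2M/\sigma^2.$$

### 6.1 Point estimates

A mechanism that is accurate on empty groups must pay a logarithmic factor on occupied ones.

**Theorem 6.2.** Let $q\ge17$ and $\gamma^2\le M\le\sigma^2k\ln q/8$, and put $r=\lfloor(\sigma^2k\ln q/(8M))^{1/2}\rfloor$. Consider any $\mu$-gedp mechanism for $\mathcal H(q,k,r)$. Let $V_1$ and $V_0$ be its largest mean squared errors on occupied and empty groups, respectively, over the datasets $x^J$. Then
$$V_1+qV_0\ge\frac{k\sigma^2M\ln q}{256}.$$
In particular, if $\max(17,\mu^2)\le q\le k/3$ and $M=q\sigma^2$, the overhead is at least $\ln(M/\sigma^2)/768$.

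The dependence on $\ln(M_g/\sigma^2)$ in Theorem 5.6 is therefore necessary at each of these sizes. Combining the two theorems gives our main result.

**Corollary 6.3 (Optimal overhead).** Let $\Lambda=\min(k,\ln n)$ and assume $\Lambda\ge9(18+\mu^2)^2$. Consider workloads with at most $k$ queries and at most $n$ establishments, each with the benchmark for its own number of queries.

1. Every such workload has an unbiased $\mu$-gedp mechanism with overhead at most $C\ln\Lambda$.
2. On some such workload, every $\mu$-gedp mechanism has overhead at least $(\ln\Lambda)/C$.

For fixed $\mu$ and unrestricted $k$, the optimal worst-case overhead is thus $\Theta(\log\log n)$, with or without unbiasedness.

### 6.2 Error bars

An advantage of the pnc mechanism is that its variance can be published. With $\zeta=0.01$, this yields 95% confidence intervals of expected squared length $O(B_g\log n)$. The improvement in Corollary 6.3 does not extend to such intervals.

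**Theorem 6.4.** Let $k\ge16\mu^2$ and consider $\mathcal H(2,k,1)$, so that $k=\log_2n$. Suppose a $\mu$-gedp mechanism releases intervals $I_g$ with $P(S_g\in I_g)\ge0.95$ for every dataset and group. Then there are a dataset and a group with $M_g=0$ for which
$$P\big(|I_g|^2\ge B_g\log_2(n)/256\big)\ge0.15.$$

## 7 Conclusions and Future Work

Under square-root gedp, the worst-case cost of not knowing each group's largest establishment is $\Theta(\log\log n)$ for point estimates, and exact unbiasedness adds only a constant factor. For confidence intervals the cost is $\Theta(\log n)$, which the pnc mechanism attains.

Our constants are large and we ran no experiments, so we do not claim a gain at the size of current establishment censuses. The lower bounds hold for particular hierarchies, and other workloads may permit smaller overhead. It remains open to characterize the overhead of each workload, to treat other neighbor functions, and to obtain the same per-group guarantee from consistent microdata.

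## Appendix A: Proofs from Section 4

**Proof of Proposition 4.2.** Let $x$ have all values $M$, and let $V=\max_g\operatorname{Var}_xY_g$, which we may assume finite. Write the digits of leaves as $\pm1$. For a prefix $v$, put $Q_v=Y_{(v,+1)}-Y_{(v,-1)}$. For a leaf $J$, put
$$U_J=\sum_{i=1}^kJ_i\,Q_{(J_1,\dots,J_{i-1})}.$$
Under $x$, each $Q_v$ has mean zero and variance at most $4V$. Averaging $U_J^2$ over uniform $J$ cancels the cross terms. Hence some $J$ has $\operatorname{Var}_xU_J\le4kV$.

Let $d=\lfloor1/\mu\rfloor$, so that $\sigma/2\le d\gamma\le\sigma$. Raise $\sqrt{x_J}$ by $d\gamma$. The value $x_J$ increases by some $\Delta\ge\sigma\sqrt M+\sigma^2/4$, and the mean of $U_J$ increases by $k\Delta$. By (1), $k^2\Delta^2\le4(e-1)kV$. Since $\Delta^2\ge\sigma^2(\sigma^2+M)/16$ and $64(e-1)<110$, the claim follows. ∎

**Proof of Theorem 4.4.** Choose a query $i$ with $\mu_i^2\le\mu^2/k$ and one of its groups $g$ with $|g|\ge m$. Let $d=\lfloor\sqrt\lambda/\mu\rfloor$, so that $\lambda/4\le d^2\mu^2\le\lambda$. For $j\in g$, let $x^j$ have the value $d^2\gamma^2\ge\lambda\sigma^2/4$ at $j$ and zero elsewhere. Write $\mathrm E_0$ for expectation under the all-zero dataset. Put $V=\mathrm E_0Y_g^2$, which we may assume finite.

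Let $L_j(\omega)$ be the likelihood ratio of the first release under $x^j$ against the all-zero dataset. Under the latter, the $L_j$ are independent, with mean 1 and second moment $e^{d^2\mu_0^2}\le e^\lambda$. Their average $\bar L$ over $j\in g$ therefore has variance at most $e^\lambda/m\le1/k$.

Let $a(\omega)$ and $w(\omega)$ be the conditional mean and second moment of $Y_g$ under the all-zero dataset. Let $a_j(\omega)$ be its conditional mean under $x^j$. Since $d^2\mu_i^2\le\lambda/k\le1$, inequality (1) gives $a_j\le a+\sqrt{2\lambda w/k}$.

The bias assumption gives $\mathrm E_0a=0$ and $\mathrm E_0[L_ja_j]\ge\lambda\sigma^2/8$. Averaging over $j$ and applying Cauchy–Schwarz,
$$\frac{\lambda\sigma^2}8\le\mathrm E_0[(\bar L-1)a]+\sqrt{\frac{2\lambda}k}\,\mathrm E_0[\bar L\sqrt w]\le\sqrt{\frac Vk}+\sqrt{\frac{2\lambda}k}\sqrt{2V}\le3\sqrt{\frac{\lambda V}k}.$$
Thus $V\ge\lambda k\sigma^4/576$, while $B_g=k\sigma^4$ on the all-zero dataset. ∎

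## Appendix B: Proofs from Section 5

**Proof of Lemma 5.2.** We drop the subscript $g$.

*Mean.* Step 1 has mean $p(W)F=NR(W/s_*)$. The tickets at scale $s$ contribute mean $2\pi(W/s)NT(W/s)=NT(W/s)$. These terms telescope to $NR(W/t)$, which equals $N$ under the gap condition.

*Variance of Step 1.* With $p=p(W)$, this variance is $pk+p(1-p)F^2$. If $W=0$, it is at most $ke^{-\theta^2/(2k)}=ke^{-\ell}$. If $F\ne0$, then $W>s_*/2\ge2\theta$, so $p\ge1/2$ and $1-p\le\frac12e^{-W^2/(8k)}$. In that case
$$p(1-p)F^2\le W^2e^{-W^2/(8k)}\le3k.$$
The variance is therefore always at most $4k$.

*Variance of Step 2.* Since $NT(W/s)\le2s$, we have $\mathrm Ev^2\le6s^2$. The tickets at scale $s$ have total variance at most
$$m_s\cdot\frac1k\Big(\frac{2k}{m_s}\Big)^2\pi(W/s)\cdot6s^2\le24k\ell\,\pi(W/s).$$
At most four scales satisfy $W/s\in[1/4,9/4]$, and none does if $W=0$. If $\mathcal S$ is nonempty, then $t<4\theta$ and $s_*/t<8\sqrt{2k}$, so $|\mathcal S|\le4+\ln k$. Hence
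$$\sum_{s\in\mathcal S}\pi(W/s)\le2\cdot\mathbf 1\{W>0,\ t<4\theta\}+\tfrac12(4+\ln k)e^{-\ell}.$$
Adding the variances of the two independent steps proves the lemma. ∎

For privacy we use the following criterion.

**Lemma B.1.** Let $f_\tau(\omega)>0$, for $\tau\in[\tau_0,\tau_1]$, be probability densities whose logarithms are Lipschitz in $\tau$, uniformly in $\omega$. Let $X=\partial_\tau\ln f_\tau$ be the score. Suppose that for some $\kappa>0$ and almost every $\tau$, we have $\mathrm E_\tau e^{\alpha X}\le e^{\kappa\alpha^2}$ for all real $\alpha$. Then the distributions at $\tau_0$ and $\tau_1$ are $C\sqrt\kappa\,(\tau_1-\tau_0)$-indistinguishable.

*Proof.* Fix an event $E$ with probability $P(\tau)$. The densities are positive, so we may assume $0<P(\tau)<1$ for all $\tau$. By Fubini's theorem, $P$ is absolutely continuous with $P'=\mathrm E_\tau[X\mathbf 1_E]$ almost everywhere.

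Jensen's inequality conditional on $E$ gives $e^{\alpha P'/P}\le e^{\kappa\alpha^2}/P$. Taking $\alpha=P'/(2\kappa P)$ yields $|P'|\le2P\sqrt{\kappa\ln(1/P)}$. The complementary event gives the same bound with $1-P$ in place of $P$.

Put $w=|\Phi^{-1}(P)|$, so that $\min(P,1-P)=\Phi(-w)$. Then
$$\Big|\frac{d}{d\tau}\Phi^{-1}(P)\Big|\le2\sqrt\kappa\cdot\frac{\Phi(-w)\sqrt{\ln(1/\Phi(-w))}}{\phi(w)}.$$
The fraction is continuous on $[0,\infty)$ and tends to $1/\sqrt2$, because $\Phi(-w)\sim\phi(w)/w$. It is therefore bounded. Integrating over $\tau$ finishes the proof. ∎

**Proof of Lemma 5.3.** We show that the bound holds even if all the quantities $\widetilde W_g$, $\widetilde F_g$, $b$, $v$ and all drawn query indices are released. Primes denote derivatives in $\tau$, which exist almost everywhere.

*Step 1.* As a function of $(N,W)$, the quantity $F$ is continuous and vanishes for $W\le s_*/2$. For $W>s_*/2$ we have $p\ge1/2$ and $W-\theta\ge W/2$. Using $N\le W$, we get
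$$|\partial_NF|\le2,\qquad|\partial_WF|\le4+4\frac W{\sqrt k}\,\phi\Big(\frac W{2\sqrt k}\Big)\le6.$$
So $|F_g'|\le14$. At most $k$ groups vary, so the vector $(W_g,F_g)_g$ moves by at most $15\sqrt k\,(\tau_1-\tau_0)$ in Euclidean norm. By Fact 2, the outputs of Step 1 are $15(\tau_1-\tau_0)$-indistinguishable.

*The score of one ticket.* Fix $\tau$ and a scale $s$. Call a query *active at $s$* if it has a varying group and that group has $W/s\in[1/4,9/4]$. Let $\beta_s$ be the fraction of queries active at $s$. Each query is active at no more than four scales, so
$$\sum_s\beta_s\le4.\tag{3}$$

A ticket that draws an inactive query has score zero. For the varying group of an active query, write
$$D=D(W/s),\qquad h=\ell D^3,\qquad \xi=NT(W/s).$$
Then $|h'|\le24\ell D^2/s$. Also $|\xi'|\le5$, because $N\le W$ and the slope of $T$ at a point $y$ is at most $2/y$ in absolute value.

The score of $v$ is therefore at most $5/s$ in absolute value. The score of $b$ is $-h'$ when $b=1$, which has probability $\pi=e^{-h}/2$. It is $h'\pi/(1-\pi)$ when $b=0$, and $\pi/(1-\pi)\le e^{-h}$. The ticket's score $X$ is the sum of these two scores, and it has mean zero.

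Fix $\alpha\ne0$, and put $y=|\alpha|/s$ and $a=24\ell D^2y$. We have shown that
$$|\alpha X|\le a+5y\ \text{ if }b=1,\qquad|\alpha X|\le ae^{-h}+5y\ \text{ if }b=0.\tag{4}$$
Since $s^2\ge\ell$, we also have $m_s\le2s^2/\ell=2\alpha^2/(\ell y^2)$.

*Scales with $y>1$.* By (4), $|\alpha X|\le29\ell y$. Therefore
$$m_s\ln\mathrm Ee^{\alpha X}\le58\alpha^2/y.\tag{5}$$

*Scales with $y\le1$.* The function $24D^2y-D^3/2$ of $D\ge0$ is maximized at $D=32y$, where it equals $8192y^3$. Put $\varepsilon=8192\ell y^3$. This maximum and the bound $D\le1$ give
$$a\le h/2+\varepsilon,\qquad a^2\le576\,\ell hy^2.$$
In particular, $ae^{-h}\le1+\varepsilon$. Conditional on drawing a given active query, (4) now yields
$$\begin{aligned}\mathrm E\big[(\alpha X)^2e^{|\alpha X|}\big]&\le e^{-h}(a+5y)^2e^{a+5}+(ae^{-h}+5y)^2e^{6+\varepsilon}\\&\le Ce^\varepsilon y^2\big(\ell he^{-h/2}+\ell he^{-2h}+1\big)\\&\le C\ell y^2e^\varepsilon.\end{aligned}$$
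Apply $e^w\le1+w+w^2e^{|w|}$ and average over the drawn query:
$$\mathrm Ee^{\alpha X}\le1+C\beta_s\ell y^2e^\varepsilon\le\exp(\varepsilon+C\beta_s\ell y^2).$$
Consequently,
$$m_s\ln\mathrm Ee^{\alpha X}\le C\alpha^2(y+\beta_s).\tag{6}$$

*Summing over scales.* The numbers $y=|\alpha|/s$ form a geometric progression with ratio $1/2$, so $\sum_s\min(y,1/y)\le4$. The tickets are independent. By (3), (5) and (6), their total score has log moment generating function at most $C\alpha^2$.

There are finitely many tickets, each with a uniformly Lipschitz log density, so Lemma B.1 applies to Step 2. Fact 3 then combines the two steps. ∎

**Proof of Theorem 5.6.** Each summand of $N_{g,u}$ is 1-Lipschitz in $z_j$ and lies in $[0,3t_u/4]$. It is positive only if $z_j>t_u$, and then the matching summand of $W_{g,u}$ equals $t_u$. Hence $0\le N_{g,u}\le W_{g,u}$ and the gap condition holds. Each summand of $W_{g,u}$ is 2-Lipschitz.

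*Privacy.* Passing to a neighbor moves one $z_j$ across an interval of length $\Delta\le\mu/K$. By Fact 2, the vector $\widetilde z$ has indistinguishability parameter $\Delta$. Since $A_g$ is $2t_0$-Lipschitz, the vector $\widetilde A$ has parameter $2\Delta$.

The inputs of layer $u$ change only while $z_j\in[t_u/2,2t_u]$. Let $\Delta_u$ be the length traversed inside this range. Only finitely many $\Delta_u$ are nonzero, and $\sum_u\Delta_u\le2\Delta$. By Lemma 5.3 and Facts 2 and 3, the collection $(\widetilde N_{g,u},\widehat N_{g,u})_g$ has parameter $C\Delta_u$.

By Fact 3, all these quantities together have parameter $C_0\Delta$, where $C_0\ge1$ is an absolute constant that does not depend on $K$. We fix $K=C_0$. The answers are a postprocessing of these quantities, so the mechanism is $\mu$-gedp.

*Variance of each layer.* Fix $g$ and let $\rho=\max_{j\in g}z_j$, so that $\rho^2\le M_g/\sigma^2$. Conditional on $\widetilde z$, the variables $\widetilde A_g,Z_{g,0},Z_{g,1},\dots$ are independent with means $A_g,N_{g,0},N_{g,1},\dots$. They are therefore uncorrelated, and
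$$\operatorname{Var}Z_{g,u}=k\,P(\text{evident})+\operatorname{Var}(\widehat N_{g,u})\,P(\text{not evident}).$$
Let $\theta_u$ and $\eta_u$ be the values of $\theta$ and $\eta$ for layer $u$. Call the layer *hard* if
$$t_u<2\rho,\qquad t_u<4\theta_u,\qquad t_u^2<256\ln(2n).$$
We apply Lemma 5.2 in three cases.

- **Case $t_u\ge8\rho$.** Here $W_{g,u}=0$. The layer can be evident only if $t_u^2\ge256\ln(2n)$, and then it is evident with probability at most $ne^{-t_u^2/128}\le e^{-t_u^2/256}$. So $\operatorname{Var}Z_{g,u}\le k(e^{-t_u^2/256}+\eta_u)$.
- **Case $t_u<8\rho$, not hard.** The term $48k\ell_u$ is absent if $t_u\ge2\rho$ or $t_u\ge4\theta_u$. Otherwise $\rho>t_u/2$ and $t_u^2\ge256\ln(2n)$, so the layer fails to be evident with probability at most $e^{-t_u^2/32}$. Since $\ell_u\le t_u^2$, in either situation $\operatorname{Var}Z_{g,u}\le k(C+\eta_u)$.
- **Hard layers.** Here $\operatorname{Var}Z_{g,u}\le k(C\ell_u+\eta_u)$.

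*Summing over layers.* Since $\ell_u\le2^{u+1}\ell_0$, the condition $t_u<4\theta_u$ implies $2^u<64k$. A hard layer thus has $4^u\le\min(4\rho^2,\,4096k^2,\,256\ln(2n))$. It follows that $\ell_0$, and $\ell_u$ for every hard layer, are at most $C\ell_*$, where
$$\ell_*=\ln\big(4+\ln k+\min(M_g/\sigma^2,k,\ln n)\big).$$
Because $4+\ln k=e^{\ell_0/2}$,
$$\sum_ut_u^2\eta_u=13\ell_0e^{-\ell_0/2}\sum_u(\ell_0+3u)(4/e^3)^u\le C.$$
Because the $t_u$ double, $\sum_ut_u^2e^{-t_u^2/256}\le C$ and $\sum_{t_u<8\rho}t_u^2\le C\rho^2$. Altogether,
$$\operatorname{Var}\widetilde A_g+16\sum_ut_u^2\operatorname{Var}Z_{g,u}\le Ck(1+\rho^2)\ell_*.$$
The series defining $Y_g$ therefore converges in $L^2$, and its mean is $S_g$ by (2). Multiplying the last display by $K^4\sigma^4$ gives the variance bound.

Finally, for all large $u$ there are no tickets and $W_{g,u}=0$. Then $P(Z_{g,u}\ne0)\le e^{-t_u^2/256}+e^{-\ell_u}$, which is summable. By the Borel–Cantelli lemma, almost surely only finitely many terms are nonzero. ∎

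## Appendix C: Proofs from Section 6

**Proof of Lemma 6.1.** Draw $J$ uniformly, and let $O$ be the set of marked groups on input $x^J$. The dataset $x^J$ is at most $r\lceil\sqrt M/\gamma\rceil\le2r\sqrt M/\gamma$ neighbor steps from the all-zero dataset. Mutual information is at most the average KL divergence to any fixed distribution. So (1) gives $I(J;O)\le2r^2M/\sigma^2$.

Given $O$ and $J_1,\dots,J_{i-1}$, guess $J_i$ to be the unique marked child of that prefix, and guess arbitrarily if there is no unique one. By a union bound, the guess is wrong with probability at most $\delta$. The function $H(\delta)+\delta\ln(q-1)$ increases on $[0,1/2]$, so Fano's inequality gives
$$I(J_i;O\mid J_1,\dots,J_{i-1})\ge\ln q-H(\delta)-\delta\ln(q-1).$$
Summing over $i$ with the chain rule proves the lemma. ∎

**Proof of Theorem 6.2.** Mark $g$ when $Y_g>rM/2$. By Markov's inequality, we may take $\delta_1=4V_1/(rM)^2$ and $\delta_0=4V_0/(rM)^2$.

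Suppose $V_1+qV_0\le(rM)^2/8$. Then Lemma 6.1 with $\delta=1/2$ gives
$$k\big(\tfrac12\ln q-\ln2\big)\le2r^2M/\sigma^2\le\tfrac14k\ln q.$$
This forces $q\le16$, a contradiction. Hence $V_1+qV_0>(rM)^2/8$. Rounding a number that is at least 1 down to an integer loses at most a factor of 2, so $r^2\ge\sigma^2k\ln q/(32M)$. The first claim follows.

For the second claim, $M=q\sigma^2$ is admissible because $q\ge\mu^2$ and $(\ln17)/8>1/3$. If the overhead is $\Gamma$, then
$$V_1+qV_0\le\Gamma k\sigma^2(\sigma^2+M+q\sigma^2)\le3\Gamma k\sigma^2M.$$
So $\Gamma\ge(\ln q)/768$. ∎

**Proof of Corollary 6.3.** For Item 1, let the workload have $k'\le k$ queries and $n'\le n$ establishments.

If $k'\le n'$, then $\ln k'\le\Lambda$, and Theorem 5.6 gives overhead at most $C\ln(4+2\Lambda)$.

If $k'>n'$, spend the whole budget on the square-root mechanism for the identity query, and add the unbiased answers within each group. The variance is $4\sigma^2S_g+2|g|\sigma^4\le4B_g$.

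For Item 2, take $q=\lfloor\sqrt\Lambda/3\rfloor$, which is at least $17+\mu^2$. Apply Theorem 6.2 with $3q\le k$ queries and $M=q\sigma^2$. Then $r\le q$, so the number of establishments is at most
$$q^{3q+1}\le e^{4q^2}\le e^\Lambda\le n.$$
The overhead is at least $(\ln q)/768\ge(\ln\Lambda)/C$. ∎

**Proof of Theorem 6.4.** Let $M=\sigma^2k/16\ge\gamma^2$, and mark $g$ when $M\in I_g$. Coverage allows $\delta_1=0.05$.

Suppose every empty group were marked with probability at most $0.2$ under every $x^J$. Lemma 6.1 with $\delta=1/4$ would then give $\ln2-H(1/4)\le1/8$. This is false, since the left side exceeds $0.13$.

So under some $x^J$, some empty group has $P(M\in I_g)>0.2$. Its interval also contains $0$ with probability at least $0.95$. Hence $|I_g|\ge M$ with probability at least $0.15$. For this group $B_g=k\sigma^4$, so $M^2=B_g\log_2(n)/256$. ∎
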